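\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathtt{o}}
\newcommand{\Te}{\mathtt{e}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\PH}{\mathrm{PHORS}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\nt}[1]{\mathit{#1}}
\newcommand{\fair}{\oplus_{1/2}}
\newcommand{\code}[1]{\langle #1\rangle}

\title{Almost Sure Termination of Probabilistic Recursion Schemes\\
Is Undecidable with One Unary Function Parameter}
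\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Almost sure termination (AST) of probabilistic higher-order recursion
schemes is decidable at order 1 and $\Pi^0_2$-complete at order 2. The known
hardness proofs pass around several binary functions. We study which types
actually cause undecidability, always allowing non-terminals of order at
most 1. We prove that the single additional type $(\T\to\T)\to\T\to\T$, with
one unary function parameter, suffices. For these schemes neither AST nor its
complement is recursively enumerable, and the termination probability cannot
be approximated within any fixed error below $\frac12$. We also prove that
AST is $\Pi^0_2$-complete with one binary function parameter, and with
nineteen unary ones; the exact degree for one unary parameter is left open.
Finally, we obtain a dichotomy: AST is decidable for a set of types exactly
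when a graph describing the nesting of partial applications is acyclic. This
holds for every set of types of order at most 2, and at all orders for sets
that provide constant functions at their argument types.
\end{abstract}

\section{Introduction}\label{sec:intro}

Probabilistic choice and higher-order recursion can each be verified
automatically. It is decidable whether a recursive Markov chain terminates
with probability $1$~\cite{EY}, and the tree generated by a higher-order
recursion scheme has a decidable monadic second-order theory~\cite{Ong}.
Kobayashi, Dal Lago and Grellois~\cite{KDG} combined the two features in
\emph{probabilistic higher-order recursion schemes} (PHORS), and proved that
almost sure termination (AST) is undecidable at order 2. An appendix recently
added to their paper shows that the problem is $\Pi^0_2$-complete, and that
the termination probability cannot be approximated.

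These results locate the boundary of decidability in terms of order. Order is
a coarse measure, however, and the proofs rely on a particular kind of
program. They store numbers in parameters of type $\T\to\T\to\T$, which choose
at random between two continuations. Such a parameter is a random Boolean: its
user can branch on it, negate it, and sample it again until some condition
holds. The number of these parameters depends on a Diophantine equation in the
original proof, and is four in the proof of $\Pi^0_2$-hardness.

In this paper we ask what happens at simpler types. Consider the following
program, in which \texttt{flip} is a fair coin.
\begin{verbatim}
  let rec run f = f (); run (fun () -> if flip () then f ())
  in run (fun () -> if flip () then raise Exit)
\end{verbatim}
Its only parameter is a command, and the program runs forever with probability
$\prod_{t\ge1}(1-2^{-t})>0$. In a PHORS, the command has type $\T\to\T$ and
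\texttt{run} has type $(\T\to\T)\to\T\to\T$. A parameter of type $\T\to\T$
either continues with its one argument, or escapes to a continuation that was
fixed when the parameter was created. Its user cannot react to the escape. One
may thus hope that AST is decidable for such programs, at least if there is
only one parameter.

We show that it is not. The difficulty is that the user of a unary parameter
holds a single real number, the probability $p$ that the parameter continues,
and has no way to branch on it. We work instead with \emph{differences} of
probabilities. We construct one, an infinite product in $p$, whose zeros form a
prescribed infinite sequence. It provides exact tests on a natural number $n$
stored as $p=1-2^{-n-1}$. Together with the operations $n\mapsto n+1$ and
$2n+1\mapsto n$, these tests suffice to follow the computation of a Turing
machine.

Our contributions are as follows. Non-terminals of order at most 1 are allowed
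throughout, and the restrictions concern the remaining ones.
\begin{enumerate}[(i)]
\item With the single type $(\T\to\T)\to\T\to\T$, AST is both $\Pi^0_1$-hard
and $\Sigma^0_1$-hard. Moreover, for every $\eta>0$, no algorithm
distinguishes termination probability $1$ from termination probability below
$\eta$. This is Theorem~\ref{th:main}, our main result.
\item AST is $\Pi^0_2$-complete with one function parameter, of type
$\T\to\T\to\T$ (Theorem~\ref{th:binary}). It is also $\Pi^0_2$-complete with at
most nineteen function parameters, all of type $\T\to\T$
(Theorem~\ref{th:unary}).
\item For a set of types of order at most 2, AST is undecidable exactly when
the set contains a type $\cdots\to\tau\to\cdots\to\tau$ with $\tau\ne\T$
(Corollary~\ref{cor:order2}). This is a case of a dichotomy at all orders, for
sets that provide constant functions at their argument types
(Theorem~\ref{th:dichotomy}). The type in (i) is the smallest one that causes
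undecidability.
\end{enumerate}
We do not determine whether the problem in (i) is $\Pi^0_2$-hard.

Section~\ref{sec:defs} gives the definitions, and
Sections~\ref{sec:main}--\ref{sec:types} prove (i)--(iii).
Section~\ref{sec:related} discusses related work and the origin of the
techniques, and Section~\ref{sec:conc} concludes.

\section{PHORS and Their Fragments}\label{sec:defs}

We use the model of~\cite{KDG}. Types are built from the ground type $\T$ by
$\to$. The type $\sigma_1\to\cdots\to\sigma_k\to\T$ has the \emph{argument
types} $\sigma_1,\dots,\sigma_k$. Its order is $0$ if $k=0$, and otherwise
exceeds the largest order of an argument type by one. We put
\[
\U=\T\to\T,\qquad \B=\T\to\T\to\T ,
\]
and write $\sigma^k\to\tau$ for $\sigma\to\cdots\to\sigma\to\tau$ with $k$
copies of $\sigma$. Terms are built by well-typed application from variables,
non-terminals, and the ground constants $\Te$ (termination) and $\Omega$
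(divergence).

\begin{definition}[PHORS]
A PHORS $\G$ has finitely many typed non-terminals, including a start symbol
$S:\T$, and one rule
\[
F\,x_1\cdots x_k=t_L\oplus_p t_R
\]
for each non-terminal $F$. Here $p\in[0,1]$ is rational, both sides are ground,
and the variables of $t_L,t_R$ are among the $x_i$. A ground term
$F\,s_1\cdots s_k$ reduces to $[\vec s/\vec x]t_L$ with probability $p$, and to
$[\vec s/\vec x]t_R$ with probability $1-p$. The \emph{termination probability}
$\Pr(\G)$ is the probability that the run from $S$ reaches $\Te$. We say that
$\G$ is AST if $\Pr(\G)=1$.
\end{definition}

We also allow a right-hand side to be a single term, or a finite choice with
rational probabilities. The latter is expanded using auxiliary non-terminals of
the same type as $F$.

We often reduce terms that contain free ground variables. A run then stops if
it reaches a variable, and $\Pr(t\downarrow x)$ denotes the probability that
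the run from $t$ stops at $x$. A run of $[s/x]t$ consists of a run of $t$,
followed by a run of $s$ if the former stops at $x$. We use this fact without
further mention.

\begin{definition}[Fragments]
Let $\TT$ be a set of types. A type is \emph{allowed} by $\TT$ if it belongs to
$\TT$ or has order at most $1$. We write $\PH(\TT)$ for the class of PHORS all
of whose non-terminals have allowed types, omitting braces when $\TT$ is a
singleton.
\end{definition}

\begin{example}\label{ex:intro}
If the exception counts as termination, the program in
Section~\ref{sec:intro} corresponds to the following member of
$\PH(\U\to\U)$:
\begin{align*}
S&=\nt{Run}\,(\nt{Half}\,(K\,\Te))\,\Omega, & K\,x\,y&=x,\\
\nt{Run}\,f\,y&=f\,(\nt{Run}\,(\nt{Half}\,f)\,y), &
\nt{Half}\,f\,y&=y\fair f\,y.
\end{align*}
The non-terminals $K$ and $\nt{Half}$ keep these meanings below.
\end{example}

We need two facts about the model. First, AST belongs to $\Pi^0_2$: it says
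that for every $k$ there is an $n$ such that $\Te$ is reached within $n$ steps
with probability above $1-2^{-k}$. Second, AST is decidable at order at most 1.
Such a PHORS can be translated into a recursive Markov chain with the same
termination probability~\cite[Appendix~A]{KDG}, and the latter probability can
be compared effectively with any rational number~\cite{EY}.

\section{Undecidability with One Unary Function Parameter}\label{sec:main}

All our reductions start from the following presentation of Turing machine
computations. A \emph{trellis} consists of a finite alphabet $A$, letters
$a_0,\square\in A$, a map $\delta:A\times A\to A$, and a set $H\subseteq A$.
Its \emph{cells} are the pairs $(t,j)$ of integers with $0\le j\le t$. They are
labelled by
\[
c(0,0)=a_0,\qquad
c(t+1,j)=\delta\bigl(c(t,j-1),c(t,j)\bigr)\quad(0\le j\le t+1),
\]
where $c(t,-1)=c(t,t+1)=\square$. A cell is \emph{marked} if its label is in
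$H$.

\begin{lemma}\label{lem:trellis}
Whether a trellis has a marked cell is $\Sigma^0_1$-hard. Whether it has
infinitely many marked cells is $\Pi^0_2$-hard.
\end{lemma}
\begin{proof}
Take a deterministic Turing machine that starts at position $0$ of a blank
two-way tape and never stops. Let $c(t,j)$ record the tape positions $2j-t$ and
$2j-t+1$ at time $t$, including the head and its state if the head is there.
For $j<0$ and $j>t$ this is a pair $\square$ of blanks. The positions recorded
by $c(t+1,j)$ and their neighbours are those recorded by $c(t,j-1)$ and
$c(t,j)$, so we obtain a trellis. Let $H$ consist of the letters containing a
distinguished state. For the first claim, let the machine enter this state
when a given computation halts. For the second, let it run a given machine on
the inputs $0,1,2,\dots$ in turn, and pass through this state whenever one of
these runs halts. This reduces the totality problem.
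\end{proof}

The plan is to construct two probabilities that are equal if no cell is
marked, and differ in a known direction otherwise.
Sections~\ref{sec:coins} and~\ref{sec:tests} develop the arithmetic available
at type $\U\to\U$, and Section~\ref{sec:encoding} constructs the two
probabilities. Section~\ref{sec:schemes} turns their comparison into a
termination problem. All constructions are effective.

\subsection{Coins and Realizable Functions}\label{sec:coins}

Fix ground variables $y$ and $z$. For a term $u:\U$ with no free variable other
than $z$, put
\[
a(u)=\Pr(u\,y\downarrow y),\qquad d(u)=1-a(u)-\Pr(u\,y\downarrow z).
\]
For two such terms, the corresponding numbers of the composite $u\,(v\,y)$ are
\begin{equation}\label{eq:seq}
a(u)\,a(v)\qquad\text{and}\qquad d(u)+a(u)\,d(v)\le d(u)+d(v).
\end{equation}
We call $u$ a \emph{coin} of \emph{bias} $a(u)$ if $d(u)=0$. Thus a coin almost
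surely either continues with its argument or escapes to $z$. For instance,
$K\,z$ is a coin of bias $0$.

\begin{definition}[Realizable Functions]
A non-terminal is \emph{pure} if it and all non-terminals on which it depends
have type $\U\to\U$ and have rules without $\Te$ and $\Omega$. A pure
non-terminal $F$ \emph{realizes} $\varphi:[0,1)\to[0,1]$ if, in any scheme
containing these rules, $F\,u$ is a coin of bias $\varphi(p)$ whenever $u$ is a
coin of bias $p<1$. A \emph{move} is a realizable function with values in
$[0,1)$.
\end{definition}

\begin{lemma}\label{lem:closure}
The functions $0$, $1$, $p$ and $1-\sqrt{1-p}$ are realizable. Realizable
functions are closed under products, rational convex combinations, and
$\varphi\mapsto\varphi\circ\mu$ for every move $\mu$.
\end{lemma}
\begin{proof}
With parameters $f,y$, the right-hand sides $y$, $f\,y$, $F\,f\,(G\,f\,y)$ and
$F\,(G\,f)\,y$ give $1$, $p$, products and compositions. Choices give convex
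combinations. Now let
\[
\nt{Zero}\,f\,y=f\,(\nt{Zero}\,f\,y),\qquad
\nt{Root}\,f\,y=f\,y\fair\nt{Root}\,f\,(\nt{Root}\,f\,y),
\]
and let $u$ be a coin of bias $p<1$. By~\eqref{eq:seq}, the numbers $a,d$ of
$\nt{Zero}\,u$ satisfy $a=pa$ and $d=pd$, so both vanish. Those of
$\nt{Root}\,u$ satisfy $a=(p+a^2)/2$ and $d=(1+a)d/2$. Since $a\le1$, we get
$a=1-\sqrt{1-p}<1$, and then $d=0$.
\end{proof}

We next allow recursion and negative coefficients. Consider a finite system of
equations for unknown functions $X_i$ on $[0,1)$, in which each $X_i(p)$ is
equated to a finite sum of terms
\begin{equation}\label{eq:term}
w\cdot\varphi(p)\cdot\prod_{l=1}^{k}X_{j_l}(\mu_l(p)),\qquad k\in\{0,1,2\}.
\end{equation}
Here $w$ is rational, $\varphi$ is realizable, and the $\mu_l$ are moves. Let
$w_{i,k}$ be the sum of the numbers $|w|$ over the terms of degree $k$ in the
equation for $X_i$. The \emph{iterates} of the system are obtained by applying
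the right-hand sides repeatedly, starting from the zero functions.

\begin{lemma}\label{lem:rec}
In each of the following cases, the iterates converge uniformly to a solution.
\begin{enumerate}[(a)]
\item All coefficients $w$ are non-negative, and $w_{i,0}+w_{i,1}+w_{i,2}\le1$
and $w_{i,1}+2w_{i,2}<1$ for all $i$. The components of this solution are
realizable.
\item We have $w_{i,0}+w_{i,1}+4w_{i,2}<1$ for all $i$. Each component of this
solution is a difference of two realizable functions.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\theta=\max_i(w_{i,1}+2w_{i,2})<1$. The right-hand sides map
$[0,1]$-valued functions to $[0,1]$-valued functions, and contract the supremum
distance by the factor $\theta$. Hence the iterates converge to a solution
$(X_i)$.

By adding a multiple of the realizable function $0$, we may assume that the
coefficients in each equation sum to $1$. Introduce non-terminals
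$F_i:\U\to\U$. For each term~\eqref{eq:term} in the equation for $X_i$, let
$F_i\,f\,y$ reduce with probability $w$ to
\[
G\,f\,\bigl(F_{j_1}(M_1 f)\,(\cdots(F_{j_k}(M_k f)\,y)\cdots)\bigr),
\]
where $G$ realizes $\varphi$ and $M_l$ realizes $\mu_l$. If $u$ is a coin of
bias $p<1$, then $M_l\,u$ is a coin of bias $\mu_l(p)<1$. Summing over the
terms and using~\eqref{eq:seq}, we obtain
\[
a(F_i\,u)=\sum w\,\varphi(p)\prod_l a\bigl(F_{j_l}(M_l\,u)\bigr),\qquad
d(F_i\,u)\le\sum w\sum_l d\bigl(F_{j_l}(M_l\,u)\bigr).
\]
Consider the suprema of $|a(F_i\,u)-X_i(a(u))|$ and of $d(F_i\,u)$ over all $i$
and all coins $u$ of bias below $1$. Each is finite and at most $\theta$ times
itself, so both are $0$. Thus $F_i$ realizes $X_i$.

(b) Substitute $X_j^+-X_j^-$ for each $X_j$ on the right-hand side for $X_i$,
and multiply out. Equate $X_i^+$ to the sum of the terms with positive
coefficients, and $X_i^-$ to minus the sum of the other terms. In each new
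equation, the coefficient sums in degrees $0,1,2$ are at most $w_{i,0}$,
$w_{i,1}$ and $2w_{i,2}$. Hence (a) applies. By induction, the differences of
the iterates for $X_i^+$ and $X_i^-$ are the iterates of the original system,
and the claim follows by taking limits.
\end{proof}

We shall use the four moves
\[
s(p)=\frac{1+p}2,\qquad r(p)=1-\sqrt{1-p},\qquad
m(p)=\frac p{4-3p},\qquad h(p)=\frac1{2-p}.
\]
The first is realized by $\nt{Half}$. The last two come from
Lemma~\ref{lem:rec}(a), applied to $X(p)=\frac14p+\frac34pX(p)$ and to
$X(p)=\frac12+\frac12pX(p)$.

\subsection{Exact Tests}\label{sec:tests}

We store $n\in\Nat=\{0,1,\dots\}$ as the bias $p_n=1-2^{-n-1}$. Then
\begin{equation}\label{eq:moves}
s(p_n)=p_{n+1},\qquad r(p_{2n+1})=p_n .
\end{equation}
Let $\mathcal D$ be the set of rational linear combinations of realizable
functions. By Lemma~\ref{lem:closure}, it is closed under products and under
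$\varphi\mapsto\varphi\circ\mu$ for moves $\mu$. The next lemma is the key step
of the proof.

\begin{lemma}\label{lem:tests}
There are non-negative functions $\zeta_{\mathrm{odd}},\zeta_0\in\mathcal D$
such that, for all $n\in\Nat$,
\[
\zeta_{\mathrm{odd}}(p_n)>0\iff n\text{ is odd},\qquad
\zeta_0(p_n)>0\iff n=0 .
\]
\end{lemma}
\begin{proof}
In the equation
\[
V(p)=-\tfrac{11}{80}+\tfrac3{40}\,p+\tfrac14\,V(m(p))-\tfrac12\,p\,V(m(p)),
\]
the absolute values of the coefficients sum to $\frac{77}{80}$. By
Lemma~\ref{lem:rec}(b), it has a solution $V\in\mathcal D$ with $|V|\le1$. Put
\[
J(p)=1+20\,p\,V(p),\qquad
P(p)=(1-2p)\bigl(1-\tfrac34p\bigr)=1-\tfrac{11}4p+\tfrac32p^2 .
\]
Then $J\in\mathcal D$. Since $(1-\frac34p)\,m(p)=p/4$, we have
\[
P(p)\,J(m(p))=1-\tfrac{11}4p+\tfrac32p^2+5p(1-2p)\,V(m(p))=J(p).
\]
Consequently, for every $N$,
\[
J(p)=J(m^N(p))\prod_{k<N}P(m^k(p)),
\]
where $m^k$ is the $k$-th iterate of $m$.

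Write $\mathrm{odds}(p)=p/(1-p)$. We have
$\mathrm{odds}(m(p))=\mathrm{odds}(p)/4$, so $m^N(p)\to0$. As $V$ is bounded,
$J(m^N(p))\to1$. Therefore $J(p)=0$ if and only if $P(m^k(p))=0$ for some $k$.
The only zero of $P$ in $[0,1)$ is $\frac12$, and so
\[
J(p)=0\iff\mathrm{odds}(p)\in\{1,4,4^2,\dots\}.
\]
Now $\mathrm{odds}(h(p))=1/(1-p)$, whence $\mathrm{odds}(h(p_n))=2^{n+1}$. At
the point $p_n$, the functions
\[
J_1=J\circ h,\qquad J_2=J\circ h\circ s,\qquad
J_3=J\circ m\circ m\circ h\circ s
\]
thus evaluate $J$ at the odds $2^{n+1}$, $2^{n+2}$ and $2^{n-2}$. They vanish,
respectively, exactly for odd $n$, for even $n$, and for even $n\ge2$. Take
$\zeta_{\mathrm{odd}}=J_2^2$ and $\zeta_0=(J_1J_3)^2$.
\end{proof}

\subsection{Encoding a Trellis}\label{sec:encoding}

The moves~\eqref{eq:moves} and the two tests correspond to operations on sets of
natural numbers. A \emph{set system} is a finite system of equations $X_i=e_i$
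over subsets of $\Nat$, whose right-hand sides are built from the unknowns and
the constant $\{0\}$ by union, intersection, and the operations
\[
X-1=\{n\in\Nat\mid n+1\in X\},\qquad 2X+1=\{2n+1\mid n\in X\}.
\]
All these operations preserve unions of increasing chains. Hence there is a
least solution, which is the union of the iterates from the empty sets. We can
also express $\emptyset=\{0\}-1$, the set $2X=(2X+1)-1$, and all singletons.

The \emph{code} of the cell $(t,j)$ is $\code{t,j}=2^{t+1}+2^j$. The codes are
the numbers with exactly two ones in binary, and their numerical order is the
lexicographic order of the cells.

\begin{lemma}\label{lem:sets}
From a trellis one can compute a set system whose least solution has the
component
\[
E=\{n\mid\text{some marked cell has code at least }n\}.
\]
\end{lemma}
\begin{proof}
Begin with the equations
\begin{align*}
W_0&=\{0\},& W_2&=2W_2\cup(2W_1+1),\\
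W_1&=2W_1\cup(2W_0+1),& W_3&=2W_3\cup(2W_3+1)\cup(2W_2+1).
\end{align*}
In their least solution, $W_0,W_1,W_2,W_3$ consist of the numbers with zero,
one, two, and at least three ones in binary. Add the following equations, where
$a$ ranges over $A$ and a bracketed set is included only under the stated
condition:
\begin{align*}
C_a&=\bigcup_{\delta(b,b')=a}(L_b\cap R_{b'})\ \cup\ [\{3\}\text{ if }a=a_0],\\
L_a&=2C_a\ \cup\ [2(2W_1)+1\text{ if }a=\square],\\
R_a&=\bigl(L_a\cup(R_a\cap(W_0\cup W_1\cup W_3))\bigr)-1,\\
E&=(E-1)\cup\bigcup_{a\in H}C_a .
\end{align*}
The intended values are the stated set $E$ and
\begin{gather*}
C_a=\{\code{t,j}\mid c(t,j)=a\},\qquad
L_a=\{\code{t,j}\mid t\ge1,\ c(t-1,j-1)=a\},\\
R_a=\{n\mid\text{the least code greater than $n$ belongs to }L_a\}.
\end{gather*}
They satisfy the equation for $L_a$ because $2\code{t,j}=\code{t+1,j+1}$ and
$2(2W_1)+1=\{\code{t,0}\mid t\ge1\}$. The equations for $R_a$ and $E$ are
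immediate. For $t\ge1$, we have $\code{t,j}\in R_a$ exactly when $c(t-1,j)=a$.
Indeed, if $j<t$, the next code is $\code{t,j+1}$. If $j=t$, the next code is
$\code{t+1,0}$, which lies only in $L_\square$, and $c(t-1,t)=\square$. Since
$\code{0,0}=3$, the equation for $C_a$ holds too.

Conversely, take any solution. Whenever it puts a code in $L_a$, it puts in
$R_a$ all numbers having that code as their next code, by downward induction.
It puts all $\code{t,0}$ with $t\ge1$ in $L_\square$, and $\code{0,0}$ in
$C_{a_0}$. Suppose that it contains the intended elements of all $C_a$ in row
$t$. It then contains the intended elements in row $t+1$ of all $L_a$, hence of
all $R_a$, hence of all $C_a$. By induction it contains the intended sets $C_a$,
and therefore also the intended $L_a$, $R_a$ and $E$.
\end{proof}

\begin{proposition}\label{prop:gamma}
From a trellis one can compute pure non-terminals $F^+,F^-$, realizing
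functions $\varphi^+,\varphi^-$, such that the numbers
$\gamma_n=\varphi^+(p_n)-\varphi^-(p_n)$ are non-negative and
\[
\gamma_n>0\iff\text{some marked cell has code at least }n .
\]
\end{proposition}
\begin{proof}
Take the system of Lemma~\ref{lem:sets}. By naming subexpressions, we may
assume that every equation has one of the forms on the left below. Replace it
by the equation for functions on the right.
\[
\begin{array}{l@{\qquad\qquad}l}
X=\{0\} & X(p)=\lambda\,\zeta_0(p)\\
X=Y\cup Z & X(p)=\lambda\,Y(p)+\lambda\,Z(p)\\
X=Y\cap Z & X(p)=\lambda\,Y(p)\,Z(p)\\
X=Y-1 & X(p)=\lambda\,Y(s(p))\\
X=2Y+1 & X(p)=\lambda\,\zeta_{\mathrm{odd}}(p)\,Y(r(p))
\end{array}
\]
Expand the two tests as linear combinations of realizable functions. For a
sufficiently small rational $\lambda>0$, Lemma~\ref{lem:rec}(b) applies. So the
iterates for $E$ converge to a difference $\varphi^+-\varphi^-$ of realizable
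functions.

Since the tests are non-negative, the iterates are non-negative and form a
pointwise non-decreasing sequence. By~\eqref{eq:moves}, Lemma~\ref{lem:tests}
and induction on $k$, the $k$-th iterate of a function $X$ is positive at $p_n$
exactly when $n$ belongs to the $k$-th iterate of the set $X$. Hence
$\gamma_n\ge0$, with strict inequality exactly when $n\in E$.
\end{proof}

\subsection{Construction of the Schemes}\label{sec:schemes}

Put $\gamma=\gamma_0$, so that $\gamma>0$ if and only if some cell is marked.
Define the order-1 non-terminal
\[
\nt{Cmp}\,x\,y=F^+(\nt{Half}\,(K\,x))\,y\ \fair\ F^-(\nt{Half}\,(K\,y))\,x .
\]
The coin $\nt{Half}\,(K\,z)$ has bias $p_0$. Hence $\nt{Cmp}\,x\,y$ reaches $y$
with probability
\[
\tfrac12\varphi^+(p_0)+\tfrac12\bigl(1-\varphi^-(p_0)\bigr)=\frac{1+\gamma}2,
\]
and reaches $x$ with probability $(1-\gamma)/2$. We shall never pass
$\nt{Cmp}$ as an argument.

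As in~\cite{KDG}, a random walk driven by this choice is AST exactly when
$\gamma=0$. We also want a scheme that is AST exactly when $\gamma>0$, and that
almost never terminates otherwise. For this we use the function
\[
\psi(p)=\frac37+\frac12\sum_{k\ge0}8^{-k}p^{4^k}.
\]
Its slope at $1$ is exactly $1$, and yet its iterates approach $1$ at a
summable rate.

\begin{lemma}\label{lem:psi}
The function $\psi$ is an increasing move, and $\psi(1-x)=1-x+O(x^{3/2})$. For
$x_0\in(0,1]$, the numbers $x_t=1-\psi^t(1-x_0)$ satisfy
\[
\sum_{t\ge0}x_t\le92\sqrt{x_0}\qquad\text{and}\qquad
x_t=\Theta\bigl((t+1)^{-2}\bigr).
\]
\end{lemma}
\begin{proof}
We have $\psi=\frac37+\frac47X$, where $X$ is the solution of
$X(p)=\frac78p+\frac18X(p^4)$ given by Lemma~\ref{lem:rec}(a). So $\psi$ is
realizable, and it is clearly increasing. For $x\in(0,1]$,
\[
1-\psi(1-x)=\frac12\sum_k8^{-k}\bigl(1-(1-x)^{4^k}\bigr)\ge\frac x2,
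\]
so $\psi$ is a move. Since $\frac12\sum_k2^{-k}=1$,
\[
\Delta(x):=\psi(1-x)-(1-x)=\frac12\sum_k8^{-k}\bigl[(1-x)^{4^k}-1+4^kx\bigr].
\]
The bracket lies between $\max(0,4^kx-1)$ and $\min(4^kx,16^kx^2/2)$. The term
with $2\le4^kx<8$ gives $\Delta(x)\ge\frac12(x/8)^{3/2}$. The terms with
$4^kx\le1$ sum to at most $\frac12x^{3/2}$, and the others to at most
$x^{3/2}$. Thus
\[
\tfrac1{46}\,x^{3/2}\le\Delta(x)\le\tfrac32\,x^{3/2}.
\]
Now $x_t-x_{t+1}=\Delta(x_t)$ and $x_t/2\le x_{t+1}\le x_t$. Therefore
\[
x_t\le46\,\frac{x_t-x_{t+1}}{\sqrt{x_t}}
\le92\bigl(\sqrt{x_t}-\sqrt{x_{t+1}}\bigr),
\]
which gives the bound on the sum. Finally,
\[
\frac1{\sqrt{x_{t+1}}}-\frac1{\sqrt{x_t}}
=\frac{\Delta(x_t)}{\sqrt{x_tx_{t+1}}\,(\sqrt{x_t}+\sqrt{x_{t+1}})}
\]
lies between two positive constants, so $x_t^{-1/2}=\Theta(t+1)$.
\end{proof}

From now on, $\Psi$ is a non-terminal realizing $\psi$.

\begin{theorem}\label{th:main}
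From a trellis and a rational $\eta>0$ one can compute
$\G_1,\G_2\in\PH(\U\to\U)$ with the following properties.
\begin{enumerate}[(a)]
\item If some cell is marked, then $\Pr(\G_1)<1$ and $\Pr(\G_2)=1$.
\item If no cell is marked, then $\Pr(\G_1)=1$ and $\Pr(\G_2)<\eta$.
\end{enumerate}
In particular, AST for $\PH(\U\to\U)$ is both $\Pi^0_1$-hard and
$\Sigma^0_1$-hard.
\end{theorem}
\begin{proof}
Both schemes contain the auxiliary rules constructed so far. The main rules of
$\G_1$ are
\[
S=\nt{Walk}\,\Te,\qquad
\nt{Walk}\,x=\nt{Cmp}\,x\,(\nt{Walk}\,(\nt{Walk}\,x)).
\]
Between the calls of $\nt{Cmp}$, the current term is $\nt{Walk}^k\,\Te$. The
number $k$ performs a random walk from $1$ that goes up with probability
$(1+\gamma)/2$ and down otherwise. It reaches $0$ almost surely if and only if
$\gamma=0$.

For $\G_2$, choose a rational $x_0\in(0,1]$ with $92\sqrt{x_0}<\eta$, and let
$\nt{Init}$ realize the constant $q_0=1-x_0$. The main rules are
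\begin{align*}
S&=\nt{Run}\,(\nt{Init}\,(K\,\Te))\,\Omega,\\
\nt{Run}\,f\,y&=f\,(\nt{Run}\,(\nt{Next}\,f)\,y),\\
\nt{Next}\,f\,y&=\nt{Cmp}\,y\,(\Psi\,f\,(\Psi\,f\,y)).
\end{align*}
If $u$ is a coin of bias $p<1$, then $\nt{Next}\,u$ is a coin of bias
\[
\chi(p)=\frac{1-\gamma}2+\frac{1+\gamma}2\,\psi(p)^2<1 .
\]
The scheme thus tosses coins of biases $q_t=\chi^t(q_0)$ in turn, and
terminates at the first escape. So $\Pr(\G_2)=1-\prod_tq_t$.

If $\gamma=0$, then $\chi=(1+\psi^2)/2\ge\psi$. Since $\psi$ is increasing,
$q_t\ge\psi^t(q_0)$ by induction. Lemma~\ref{lem:psi} gives
\[
\Pr(\G_2)\le\sum_t(1-q_t)\le92\sqrt{x_0}<\eta .
\]
If $\gamma>0$, then $1-\chi(1-x)=(1+\gamma)x+O(x^{3/2})$ exceeds $x$ for all
small $x>0$. Hence there is $q\in[q_0,1)$ with $\chi(q)\le q$. Since $\chi$ is
increasing, $q_t\le q$ for all $t$, and $\Pr(\G_2)=1$.

The hardness claims follow from Lemma~\ref{lem:trellis}.
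\end{proof}

\begin{corollary}\label{cor:approx}
Let $0\le\epsilon<\frac12$. No algorithm returns, for every
$\G\in\PH(\U\to\U)$, a rational number within $\epsilon$ of $\Pr(\G)$.
\end{corollary}
\begin{proof}
By increasing $\epsilon$, we may assume that it is rational. Take
$\eta=1-2\epsilon$. The answer for $\G_2$ would be at least $1-\epsilon$ if and
only if some cell is marked.
\end{proof}

\begin{remark}
The gap for $\G_2$ cannot be widened to $1$ versus $0$, because $\Pr(\G)=0$ is
decidable for all PHORS~\cite[Section~2]{KDG}.
\end{remark}

\section{$\Pi^0_2$-Completeness for Two Fragments}\label{sec:pi2}

The type $\U\to\U$ restricts both the number and the arity of function
parameters. We now show that under either restriction alone, AST is as hard as
for arbitrary PHORS. In both cases we construct a scheme that is AST if and
only if a given trellis has infinitely many marked cells. This suffices by
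Lemma~\ref{lem:trellis} and the upper bound in Section~\ref{sec:defs}.

\subsection{One Binary Function Parameter}

With a binary parameter we can examine all the numbers $\gamma_n$ of
Proposition~\ref{prop:gamma}. Call a closed term $c:\B$ a \emph{chooser} of
bias $p$ if $c\,z$ is a coin of bias $p$.

Every pure non-terminal $F$ has a counterpart $\widehat F:\B\to\B$ that takes
the escape as an explicit argument. In the rules, replace each left-hand side
$F\,f\,y$ by $\widehat F\,g\,z\,y$, and translate terms by
\[
\widehat f=g,\qquad \widehat{G\,u}=\widehat G\,\widehat u,\qquad
\widehat y=y,\qquad \widehat{u\,t}=\widehat u\,z\,\widehat t
\qquad(u:\U,\ t:\T).
\]
For a chooser $c$, extend the translation by sending the coin $c\,z$ to $c$.
It then matches the runs of $F\,(c\,z)\,y$ with those of $\widehat F\,c\,z\,y$.
Steps of pure non-terminals correspond to steps of their counterparts, and a
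call $c\,z\,t$ corresponds to the call $c\,z\,\widehat t$. Hence, if $F$
realizes $\varphi$ and $c$ has bias $p<1$, then $\widehat F\,c$ is a chooser of
bias $\varphi(p)$.

\begin{theorem}\label{th:binary}
AST for $\PH(\B\to\B)$ is $\Pi^0_2$-complete.
\end{theorem}
\begin{proof}
Use the rules
\begin{align*}
S&=\nt{Enum}\,\nt{Fair}\,\Omega\,\Te,\qquad\qquad\nt{Fair}\,z\,y=z\fair y,\\
\nt{Enum}\,g\,z\,y&=\nt{Br}\,(\nt{Diff}\,g)\,z\,y\ \fair\
   \nt{Enum}\,(\widehat{\nt{Half}}\,g)\,z\,y,\\
\nt{Diff}\,g\,z\,y&=\widehat{F^+}\,g\,z\,y\ \fair\ \widehat{F^-}\,g\,y\,z,\\
\nt{Maj}\,g\,z\,y&=g\,(g\,z\,(g\,z\,y))\,(g\,(g\,z\,y)\,y),\\
\nt{Br}\,g\,z\,y&=
   g\,\bigl(\nt{Br}\,g'\,z\,(\nt{Br}\,g'\,z\,(\nt{Br}\,g'\,z\,y))\bigr)\,y,
\end{align*}
where $g'$ abbreviates $\nt{Maj}\,g$. With probability $2^{-n-1}$, $\nt{Enum}$
applies $\nt{Diff}$ to a chooser of bias $p_n$, and so calls $\nt{Br}$ with a
chooser of bias $b_0=(1+\gamma_n)/2$. The non-terminal $\nt{Maj}$ takes the
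majority of three samples, so its repeated use gives the biases
$b_{t+1}=3b_t^2-2b_t^3$.

The call of $\nt{Br}$ traverses a random tree depth first. Independently, each
node at depth $t$ is a leaf with probability $b_t$ and has three children
otherwise. Up to a null event, the call terminates exactly when this tree is
finite.

If $\gamma_n=0$, all $b_t$ equal $\frac12$. The tree is then a Galton--Watson
tree with mean $\frac32$, and is infinite with positive probability. If
$\gamma_n>0$, then $b_t\to1$, since $b_{t+1}-b_t=b_t(2b_t-1)(1-b_t)$. The
expected number $\prod_{k<t}3(1-b_k)$ of nodes at depth $t$ tends to $0$, so
the tree is almost surely finite. Thus the scheme is AST exactly when
$\gamma_n>0$ for all $n$, that is, when infinitely many cells are marked.
\end{proof}

\subsection{Unary Function Parameters Only}

The last proof exchanges the two continuations of a parameter, which is
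impossible at type $\U$. We therefore argue differently. We generate a random
integer $N$ such that $\Ex\sqrt N=\infty$ exactly when infinitely many cells
are marked, and then test this moment using Lemma~\ref{lem:psi}.

We first express marked cells by equalities of integers. An \emph{affine graph}
is a finite directed multigraph with an initial vertex, a different final
vertex, and a pair of positive integers as initial value. Each edge carries a
map
\[
(X,Y)\mapsto(\alpha X+\beta,\ \alpha'Y+\beta')
\]
with integers $\alpha,\alpha'\ge1$ and $\beta,\beta'\ge0$. A path $w$ from the
initial vertex transforms the initial value into a pair $(X_w,Y_w)$. It is
\emph{complete} if it ends at the final vertex, and \emph{balanced} if moreover
$X_w=Y_w$.

\begin{lemma}\label{lem:graph}
From a trellis one can compute an affine graph whose balanced paths are in
bijection with the marked cells.
\end{lemma}
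\begin{proof}
Let $\Gamma=A\cup\{\#\}$ with a new letter $\#$. Let $\xi$ be the infinite word
listing the rows of the trellis, each followed by $\#$. For $b\in\Gamma$, let
$\bar b$ be $\square$ if $b=\#$, and $b$ otherwise. Define
\[
\mathrm{out}(b,a)=\delta(\bar b,a)\quad(a\in A),\qquad
\mathrm{out}(b,\#)=\delta(\bar b,\square)\,\# .
\]
For a word $u=u_1\cdots u_k$, put $u_0=\#$ and
\[
\Phi(u)=a_0\,\#\;\mathrm{out}(u_0,u_1)\cdots\mathrm{out}(u_{k-1},u_k).
\]
The map $\Phi$ preserves the prefix order, and $|\Phi(u)|>|u|$. Reading a row
and its $\#$ outputs the next row and its $\#$. So $\Phi$ sends prefixes of
$\xi$ to prefixes of $\xi$.

We claim that $u$ is a prefix of $\Phi(u)$ if and only if it is a prefix of
$\xi$. The ``if'' direction follows from the above. Conversely, let $u$ be a
prefix of $\Phi(u)$, and let $u'$ be a proper prefix of $u$ that is a prefix of
$\xi$. Then $\Phi(u')$ is a common prefix of $\xi$ and $\Phi(u)$ that is longer
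than $u'$. So the next letter of $u$ also agrees with $\xi$, and the claim
follows by induction.

Take the vertices $\Gamma\cup\{\mathrm{fin}\}$, with $\#$ initial and
$\mathrm{fin}$ final. We first let the edges append words to a pair of words,
initially $(\varepsilon,a_0\#)$, where $\varepsilon$ is the empty word:
\begin{itemize}
\item for $a,b\in\Gamma$, an edge from $b$ to $a$ appends
$(a,\mathrm{out}(b,a))$;
\item for $b\in H$, an edge from $b$ to $\mathrm{fin}$ appends
$(\varepsilon,\varepsilon)$;
\item for $a\in\Gamma$, a loop at $\mathrm{fin}$ appends $(a,\varepsilon)$.
\end{itemize}
A complete path is given by a word $u$ ending in $H$ and an arbitrary word $v$,
and it produces $(uv,\Phi(u))$. By the claim, the complete paths producing two
equal words correspond bijectively to the prefixes of $\xi$ ending in $H$, that
is, to the marked cells. Finally, regard the letters as the digits in base
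$|\Gamma|$, and encode a word by the number obtained by putting the digit $1$
in front of it. This encoding is injective, and appending a fixed word is an
affine map of the required form.
\end{proof}

We next store positive integers in coins. A \emph{triple for} $k\ge1$ consists
of three coins with the biases
\[
4^{-k},\qquad \frac{1+3\cdot4^{-k}}2,\qquad \frac{1-3\cdot4^{-k}}2 .
\]
For a fixed $k$ we obtain one by applying to $K\,z$ non-terminals that realize
these constants. Define
\begin{align*}
\nt{Mul}\,f_1\,f_2\,y&=f_1\,(f_2\,y),\\
\nt{Mix}\,f_1\,f_2\,f_3\,f_4\,y&=
  y\oplus_{1/3}\bigl(f_1\,(f_2\,y)\fair f_3\,(f_4\,y)\bigr).
\end{align*}

\begin{lemma}\label{lem:add}
If $(u,u^+,u^-)$ and $(v,v^+,v^-)$ are triples for $k$ and $l$, then
\[
\bigl(\nt{Mul}\,u\,v,\quad\nt{Mix}\,u^+\,v^+\,u^-\,v^-,\quad
\nt{Mix}\,u^+\,v^-\,u^-\,v^+\bigr)
\]
is a triple for $k+l$.
\end{lemma}
\begin{proof}
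The first bias is $4^{-k-l}$. With $a=3\cdot4^{-k}$ and $b=3\cdot4^{-l}$, the
other two are
\[
\frac13\Bigl(1+\frac{(1+a)(1\pm b)+(1-a)(1\mp b)}4\Bigr)
=\frac{1\pm ab/3}2=\frac{1\pm3\cdot4^{-k-l}}2.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:unary}
AST for $\PH(\{\U^k\to\U\mid 1\le k\le19\})$ is $\Pi^0_2$-complete.
\end{theorem}
\begin{proof}
Take the affine graph of Lemma~\ref{lem:graph}. To a path $w$ of length $n$
from the initial vertex, associate the six positive integers
\begin{equation}\label{eq:six}
2^n\cdot\bigl(1,\ X_w,\ Y_w,\ X_w^2,\ X_wY_w,\ Y_w^2\bigr).
\end{equation}
When an edge is appended, each new entry is a non-empty sum of old entries,
with multiplicities depending only on the edge. The numbers
\[
k_w=2^n(2X_w^2+2Y_w^2),\qquad l_w=2^n(4X_wY_w+1)
\]
are fixed non-empty sums of the entries as well. By Lemma~\ref{lem:add},
triples for all these sums are given by fixed terms in triples for the entries.

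\emph{The scheme.} For each vertex $v$, introduce $Q_v:\U^{19}\to\U$. In
$Q_v\,\vec f\,g\,y$, the eighteen parameters $\vec f$ hold triples
for~\eqref{eq:six}. The rule for $Q_v$ chooses uniformly among the outgoing
edges and one further option, \emph{stop}. An edge to $v'$ leads to
$Q_{v'}\,\vec f\,'\,g\,y$, where $\vec f\,'$ are the updated triples. Stopping
leads to $y$ if $v$ is not final. If $v$ is final, it leads to
\[
u_1\,(\nt{Loop}\,u_2\,g\,y),
\]
where $u_1$ is the first coin of the triple for $k_w$, and $u_2$ is the third
coin of the triple for $l_w$. The remaining rules are
\begin{align*}
S&=\nt{Run}\,(K\,\Te)\,\Omega,\\
\nt{Run}\,g\,y&=\nt{Stage}\,g\,(\nt{Run}\,(\Psi\,g)\,y),\\
\nt{Stage}\,g\,y&=Q_{v_0}\,([y/z]\vec u\,)\,g\,y,\\
\nt{Loop}\,f\,g\,y&=g\,y\ \fair\ f\,(\nt{Loop}\,f\,(\nt{Pow}\,g)\,y),\\
\nt{Pow}\,g\,y&=g^{16}\,y .
\end{align*}
Here $v_0$ is the initial vertex, $\vec u$ consists of triples for the empty
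path, and $g^{16}\,y$ applies $g$ sixteen times. Because of the substitution
$[y/z]$, an escape from any coin of a triple leads to $y$ and just ends the
current stage.

\emph{One stage.} A call $\nt{Stage}\,g\,y$ almost surely stops its walk after
some finite path $w$. Let $\pi(w)$ be the probability of this path. Then
$\sum_w\pi(w)=1$ and $\pi(w)\ge D^{-|w|-1}$, where $D$ bounds the number of
options at a vertex. Almost surely, the call then either reaches $y$ without
using $g$, or reaches $(\nt{Pow}^j g)\,y$ for some $j\ge0$. Put $N=0$ in the
first case. In the second case put $N=16^j$; the term reached behaves like
$g^N y$. The distribution of $N$ does not depend on $g$, and $N=0$ has positive
probability. If $g$ is a coin of bias $q$, then $\nt{Stage}\,g$ is a coin of
bias $\Ex[q^N]$, with $0^0=1$.

Given a complete path $w$, the probability that $N=16^j$ is
\[
4^{-k_w}\cdot\frac12\cdot\Bigl(\frac{1-3\cdot4^{-l_w}}4\Bigr)^j .
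\]
Multiplying by $4^j$ and summing the geometric series, we obtain
\[
\Ex\sqrt N=\frac16\sum_{w\text{ complete}}\pi(w)\,4^{\,l_w-k_w},\qquad
l_w-k_w=2^{|w|}\bigl(1-2(X_w-Y_w)^2\bigr).
\]
The unbalanced paths together contribute at most $\frac16$. A balanced path of
length $n$ contributes a finite amount that is at least
$\frac16D^{-n-1}4^{2^n}$, and this bound tends to infinity with $n$. There are
finitely many paths of each length. Hence $\Ex\sqrt N=\infty$ if and only if
there are infinitely many balanced paths.

\emph{The whole run.} Stage $t$ receives a coin of bias $1-x_t=\psi^t(0)$ whose
escape leads to $\Te$. The probability of non-termination is therefore
\[
\prod_{t\ge0}\Ex\bigl[(1-x_t)^N\bigr].
\]
All factors are positive. So the product vanishes if and only if
$\Ex\sum_t(1-(1-x_t)^N)=\infty$. We have
$\frac12\min(1,Nx)\le1-(1-x)^N\le\min(1,Nx)$ for $x\in[0,1]$. By
Lemma~\ref{lem:psi},
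\[
\sum_t\bigl(1-(1-x_t)^N\bigr)
=\Theta\Bigl(\sum_t\min\bigl(1,N/(t+1)^2\bigr)\Bigr)=\Theta(\sqrt N),
\]
with constants independent of $N\in\Nat$. Thus the scheme is AST exactly when
$\Ex\sqrt N=\infty$, that is, when infinitely many cells are marked.
\end{proof}

\section{Characterization of the Decidable Fragments}\label{sec:types}

The proof of Theorem~\ref{th:main} depends on wrapping a function repeatedly,
as in $F_k(\cdots(F_1\,u))$. We now show that this ability is what separates
the undecidable fragments from the decidable ones.

\begin{definition}[Nesting Graph]
The \emph{nesting graph} of a set $\TT$ of types has the non-ground types as
vertices. It has an edge from $\sigma$ to $\tau$ if $\TT$ contains a type
$\sigma_1\to\cdots\to\sigma_j\to\tau$ with
$\sigma\in\{\sigma_1,\dots,\sigma_j\}$. Loops count as cycles. We say that
$\TT$ \emph{provides constant functions} if $\T\to\sigma$ is allowed by $\TT$
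whenever $\sigma$ is an argument type of a member of $\TT$.
\end{definition}

An edge says that a partial application of type $\tau$ can contain a term of
type $\sigma$. Every set of types of order at most 2 provides constant
functions, since the types $\T\to\sigma$ in question have order 1.

\subsection{The Acyclic Case}

In this case defunctionalization~\cite{Reynolds} needs only finitely many tags.

\begin{lemma}\label{lem:acyclic}
If the nesting graph of $\TT$ is acyclic, then every $\G\in\PH(\TT)$ can be
effectively translated into a PHORS of order at most $1$ with the same
termination probability.
\end{lemma}
\begin{proof}
Define \emph{patterns} inductively. The only pattern of type $\T$ is a hole. A
pattern of a non-ground type $\tau$ is $F\,P_1\cdots P_j$, where $j\ge0$,
$F:\sigma_1\to\cdots\to\sigma_j\to\tau$ is a non-terminal of $\G$, and each
$P_i$ is a pattern of type $\sigma_i$. Here every non-ground $\sigma_i$ has an
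edge to $\tau$. Only finitely many types occur within the types of $\G$, so
acyclicity bounds the depth of patterns by the number of these types. Thus
there are finitely many patterns, and we can list them.

Consider terms all of whose variables are ground. Such a term of non-ground
type has a non-terminal at its head. By induction, each such term arises in a
unique way by filling the holes of a pattern with ground terms.

For each non-terminal $F$ and each tuple $\vec P$ of patterns for all its
arguments, introduce a non-terminal $[F\vec P]:\T^k\to\T$, where $k$ is the
total number of holes. Translate ground terms by leaving variables, $\Te$ and
$\Omega$ unchanged, and putting
\[
\bigl(F\,\vec P[s_1,\dots,s_k]\bigr)^\flat=[F\vec P]\,s_1^\flat\cdots s_k^\flat .
\]
This translation commutes with substitution for ground variables. If $F$ has
the rule $F\,\vec y=t_L\oplus_pt_R$, give $[F\vec P]$ the rule
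\[
[F\vec P]\,x_1\cdots x_k=(\theta t_L)^\flat\oplus_p(\theta t_R)^\flat,
\]
where $\theta$ substitutes $\vec P[x_1,\dots,x_k]$ for $\vec y$. The reducts of
$t^\flat$ are then the translations of the reducts of $t$, with the same
probabilities, and $t^\flat=\Te$ only if $t=\Te$. Take $S^\flat$ as the start
symbol.
\end{proof}

\subsection{The Cyclic Case}

\begin{lemma}\label{lem:cyclic}
Suppose that $\TT$ provides constant functions and that its nesting graph has
a cycle. Then the schemes of Theorem~\ref{th:main} can be effectively
translated into $\PH(\TT)$, preserving their termination probabilities.
\end{lemma}
\begin{proof}
Fix a cycle $\tau_0,\dots,\tau_{\ell-1}$, with indices modulo $\ell$. For each
$i$, fix a type
\[
\kappa_i=\cdots\to\tau_i\to\cdots\to\tau_{i+1}\ \in\TT
\]
that gives the edge from $\tau_i$ to $\tau_{i+1}$. Let $\alpha_i$ be the first
argument type of $\tau_i$.

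Call $\sigma$ \emph{available} if $\T\to\sigma$ is allowed. The argument types
of an allowed type are available. Hence so are those of an available type
$\sigma$, being argument types of $\T\to\sigma$. For each of the finitely many
available types $\sigma$ needed below, introduce $K_\sigma:\T\to\sigma$ with
the rule $K_\sigma\,x\,\vec z=x$. We use $K_\sigma\,\Omega$ as a dummy of type
$\sigma$, and write $\vec d$ for any sequence of dummies of the appropriate
types.

The terms in the schemes of Theorem~\ref{th:main}, and all their reducts,
belong to the grammar
\[
u::=f\mid K\,t\mid F\,u,\qquad
t::=\Te\mid\Omega\mid x\mid u\,t\mid S\mid\nt{Walk}\,t\mid\nt{Cmp}\,t\,t,
\]
where $F$ ranges over the non-terminals of type $\U\to\U$. Give $K\,t$ the
\emph{level} $0$, and give $F\,u$ the level of $u$ plus one, modulo $\ell$.
Replace each $F$ by copies $F_i:\kappa_i$. A term $u$ of level $i$ is
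translated into a term $u^\circ:\tau_i$, using the clauses
\[
(K\,t)^\circ=K_{\tau_0}\,t^\circ,\qquad
(F\,u)^\circ=F_i\,\vec d\,u^\circ\,\vec d,\qquad
(u\,t)^\circ=u^\circ\,(K_{\alpha_i}\,t^\circ)\,\vec d .
\]
The other constructs, and the rules of $S$, $\nt{Walk}$ and $\nt{Cmp}$, are
translated homomorphically. A rule $F\,f\,y=t_L\oplus_pt_R$ yields, for each
$i$, the rule
\[
F_i\,\vec z_1\,f\,\vec z_2\,a\,\vec z_3=t_L^\circ\oplus_pt_R^\circ ,
\]
where $f:\tau_i$, $a:\alpha_{i+1}$, and the other parameters are unused. In its
right-hand side, $f$ has level $i$, $f^\circ=f$, and $y^\circ=a\,\vec d$. The
resulting scheme is in $\PH(\TT)$.

Call a ground term $K_\sigma\,s\,\vec d$ a \emph{padding} of $s$; it reduces to
$s$ with probability $1$. Say that $t'$ \emph{represents} a closed term $t$ if
it arises from $t^\circ$ by padding the translations of ground subterms of $t$
finitely many times. If $t$ is ground, finitely many deterministic steps remove
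the outermost paddings of $t'$. The result is $\Te$ or $\Omega$ if $t$ is.
Otherwise it makes the same choice as $t$, and its reducts represent those of
$t$. This is immediate when the head of $t$ is $K$, $S$, $\nt{Walk}$ or
$\nt{Cmp}$. When $t=F\,u\,s$, the parameter $f$ is bound to a representative of
$u$, and $a$ is bound to $K_{\alpha_{i+1}}s'$ for a representative $s'$ of $s$.
So $y^\circ$ becomes a padding of $s'$, as required. Hence the two schemes have
the same termination probability.
\end{proof}

Lemma~\ref{lem:acyclic} with the decidability at order 1, and
Lemma~\ref{lem:cyclic} with Theorem~\ref{th:main} and the proof of
Corollary~\ref{cor:approx}, give the dichotomy.

\begin{theorem}\label{th:dichotomy}
Let $\TT$ be a set of types, of arbitrary orders.
\begin{enumerate}[(a)]
\item If the nesting graph of $\TT$ is acyclic, then AST for $\PH(\TT)$ is
decidable.
\item If the graph has a cycle and $\TT$ provides constant functions, then AST
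for $\PH(\TT)$ is both $\Pi^0_1$-hard and $\Sigma^0_1$-hard, and the
termination probability cannot be approximated within any fixed error below
$\frac12$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:order2}
Let $\TT$ be a set of types of order at most $2$. Then AST for $\PH(\TT)$ is
undecidable if and only if $\TT$ contains a type
$\sigma_1\to\cdots\to\sigma_j\to\tau$ with $\tau\ne\T$ and
$\tau\in\{\sigma_1,\dots,\sigma_j\}$.
\end{corollary}
\begin{proof}
The condition says that the nesting graph has a loop, so it suffices to find a
loop whenever there is a cycle. The vertices of a cycle are argument types of
members of $\TT$, and hence have the form $\T^a\to\T$ with $a\ge1$. Take the
one with the least $a$. Its successor on the cycle is $\T^b\to\T$ with
$b\ge a$. This type is $\T^{b-a}\to(\T^a\to\T)$, so the member of $\TT$ that
gives this edge also gives a loop at $\T^a\to\T$.
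\end{proof}

\begin{remark}
A type that gives an edge contains at least three arrows, and $\U\to\U$ is the
only such type with exactly three. It is therefore the unique smallest type
$\kappa$ for which AST for $\PH(\kappa)$ is undecidable. Larger types need not
cause undecidability: AST for $\PH(\B\to\U)$, for example, is decidable.
\end{remark}

\section{Related Work}\label{sec:related}

\noindent\textbf{Hardness of termination for PHORS.}
The closest work is that of Kobayashi, Dal Lago and Grellois~\cite{KDG}. Their
Section~3 proves $\Pi^0_1$-hardness of AST at order 2 from Hilbert's tenth
problem. Appendix~C of the revised arXiv version, whose proofs the authors
attribute to ChatGPT, simulates counter machines by multiplying and dividing
the odds of binary parameters. It obtains a gap of $\frac{14}{15}$ versus
$\frac1{15}$ with three such parameters, and $\Pi^0_2$-completeness with four.
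Theorems~\ref{th:main}, \ref{th:binary} and~\ref{th:unary} strengthen these
results by restricting the types. Three ingredients of our proofs come
from~\cite{KDG}: the comparison of two probabilities by a fair choice followed
by a random walk, the random enumeration of inputs, and the repeated majority
vote.

\smallskip
\noindent\textbf{Decidable classes.}
Beyond recursive Markov chains~\cite{EY}, Li, Murawski and Ong~\cite{LMO}
decide AST for affine schemes. Dal Lago, Fiorillo and Pistone~\cite{DFP} extend
this result using bounded exponentials and algebraic generating functions.
These disciplines control how often parameters are used, whereas we restrict
only their simple types. The decidable half of our dichotomy is a direct use of
Reynolds's defunctionalization~\cite{Reynolds}. The substance of the dichotomy
is that, for sets of types that provide constant functions, there are no other
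decidable cases.

\smallskip
\noindent\textbf{Transformations of coins.}
Realizable functions are a restricted kind of Bernoulli
factory~\cite{KO,MP}. Obtaining a square root from a critical recursion, as
$\nt{Root}$ does, is familiar from that subject~\cite{MP}. The function $\psi$
is the generating function of a critical offspring distribution with infinite
variance. The polynomial decay in Lemma~\ref{lem:psi} is an instance of the
behaviour of such branching processes studied by Slack~\cite{Slack}.

\smallskip
\noindent\textbf{Other proof techniques.}
Je\.z and Okhotin~\cite{JO} simulate trellis automata by equations over sets of
numbers in positional notation. Lemma~\ref{lem:sets} follows this idea, with
different operations and a different encoding. Boiret, Pi\'orkowski and
Schmude~\cite{BPS} cancel incorrect computations by polynomials of growing
degree with prescribed zeros. Xiao and Sun~\cite{XS} implement this method with
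signed pairs in order-4 recursion schemes, to show that tree equivalence is
undecidable. Our tests have a similar purpose, but come from one infinite
product that is available at type $\U\to\U$. Lemma~\ref{lem:graph} uses the
classical encodings of computation histories by word equalities, and of words
by affine maps as in~\cite{Paterson}.

\section{Conclusion}\label{sec:conc}

We have shown that one unary function parameter makes almost sure termination
undecidable and the termination probability inapproximable. This determines the
decidable fragments $\PH(\TT)$ at order 2, and at all orders when $\TT$
provides constant functions. The problem is $\Pi^0_2$-complete with one binary
function parameter, and with nineteen unary ones.

Two questions remain. The first is the exact degree of AST for
$\PH(\U\to\U)$, which is in $\Pi^0_2$ but in neither $\Sigma^0_1$ nor
$\Pi^0_1$. The second concerns the safety restriction~\cite{KNU}. Our unary
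constructions violate it, because they pass the term $K\,x$ for a ground
parameter $x$. We do not know whether AST is decidable for safe schemes with
unary function parameters only.

\end{document}
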